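# Large-Update Interior-Point Methods with Line Search Can Remain Slow on a Straight Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, El Ghami and Roos derived iteration bounds for primal-dual interior-point methods based on kernel functions. They asked whether some kernel function gives a large-update bound equal to, or better than, $O(\sqrt n\log\frac n\varepsilon)$. We prove lower bounds that hold on one fixed problem for all accuracies $\varepsilon$ at once. Fix an exponentially convex kernel function with a barrier of power or exponential type, an update parameter $\theta$, and a threshold $\tau=\nu n$. Under one nondegeneracy condition we construct, for every large $n$, a linear optimization problem and a starting point from which the method with exact line search takes $\Omega(\sqrt n)$ inner iterations after *every* barrier update. The central path of the problem is a half-line. The data are real numbers, and the starting point lies in the neighborhood used by the method but not on the central path. The result covers all seven kernel functions of Bai, El Ghami and Roos, with at most one value of $\nu$ excluded for the seventh. For their two exponential kernel functions it is sharp up to a factor $\log^2n$. For the logarithmic kernel function, a specified backtracking search and a suitable $\tau=\Theta(n)$, the same construction gives the sharp order $\Theta(n)$ after every update.

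**Keywords:** Linear optimization, interior-point method, kernel function, large-update method, line search, lower bound.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

A large-update interior-point method (IPM) for linear optimization (LO) reduces the barrier parameter $\mu$ by a constant factor and then recenters by damped steps. With the logarithmic barrier, the classical bound for one recentering is $O(n)$ steps. Peng, Roos and Terlaky [9] improved this by using self-regular barriers. Bai, El Ghami and Roos [2] gave a unified analysis for *eligible* kernel functions and applied it to seven examples. For fixed kernel functions their bounds range from $O(\sqrt n\log^2n)$ to $O(n)$ steps per update. They asked whether $O(\sqrt n)$, or even less, is possible.

These bounds are proved for a cautious default step size, and one may hope that a line search does better. In particular, one may hope that the dependence on $n$ is transient. The central path of a given problem straightens as $\mu\to0$, so a few steps per update might eventually suffice.

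The closest lower bounds that we know do not exclude this. Todd and Ye [10] showed that long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations to reduce the duality gap by a constant factor. Mut and Terlaky [8] obtained every exponent below $\frac12$ for a predictor-corrector method. These results, like those in [1, 4], concern a bounded range of $\mu$ on a curved central path. Bertsimas and Luo [3] proved that the bound $O(\sqrt nL)$ is tight for several potential reduction algorithms, which are different from the methods considered here.

We show that the dependence on $n$ need not be transient, even when the central path has no curvature at all. Let $\theta$ be fixed.

- Let the kernel function be fixed and exponentially convex, with a barrier of power or exponential type. Let $\tau=\nu n$, and assume the nondegeneracy condition (4) below. Then there is a problem on which the method with exact line search takes $\Omega(\sqrt n)$ steps after every update (Theorem 5.1).
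- For the logarithmic kernel function, the backtracking search of Section 2.1 and a suitable $\tau\in[n/2,2n]$, there is a problem on which every update costs $\Theta(n)$ steps (Theorem 5.2).

In both cases the problem has real data and does not depend on $\varepsilon$. The run starts inside the neighborhood of the central path. This is all that the analysis in [2] requires, although the algorithm there is stated with an exactly central start. We prove nothing for a central start.

The runs are periodic up to scaling. At each step a few products $x_is_i$ are close to zero. The search direction restores them, but in doing so it drives other variables to the boundary, and these block the step. We first construct the iterates and then define the problem from them. Cycles have been used in a similar way to obtain counterexamples for first-order methods [5]. Oscillating runs are also known for the affine scaling method [6, 7].

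Section 2 describes the algorithm and the kernel functions. Section 3 reduces the construction to a scalar recurrence and a set of orthogonality conditions, and Section 4 deals with these conditions. The lower bounds are proved in Section 5 and applied to the seven kernel functions in Section 6. Section 7 lists some open questions.

Products and square roots of vectors are taken coordinatewise. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\psi$, $\theta$ and $\nu$. We will also choose constants $\underline\kappa$, $\overline\kappa$ and $\Lambda$. All estimates hold once the period $K$ is large enough in terms of these. The symbol $o(1)$ refers to $K\to\infty$, uniformly in all other parameters.

## 2 Preliminaries

### 2.1 The algorithm

Consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank. For a strictly feasible point and $\mu>0$, put $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_i\psi(v_i)$. The search direction is the unique solution of

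$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{1}$$

The algorithm starts with $\mu=1$ at a strictly feasible point with $\Psi(v)\le\tau$. As long as $n\mu\ge\varepsilon$, it performs an *outer iteration*. This replaces $\mu$ by $(1-\theta)\mu$ and then takes steps along (1), called *inner iterations*, until $\Psi(v)\le\tau$.

Let $\delta=\frac12\|\nabla\Psi(v)\|$, and let $\rho$ be the inverse of $-\frac12\psi'$ on $(0,1]$. The default step size of [2] is $\tilde\alpha=1/\psi''(\rho(2\delta))$. For an eligible kernel function, every step size $\alpha\le\tilde\alpha$ decreases $\Psi$ by at least $\alpha\delta^2$ [2, Lemmas 4.4 and 4.5]. Hence the upper bounds of [2] keep their order under the following two rules.

- *Exact line search* minimizes $\Psi$ over all strictly feasible step sizes $\alpha>0$.
- *Backtracking*, which we use only for the logarithmic kernel function, takes the first of $\alpha=1,\,0.9,\,0.9^2,\dots$ that is strictly feasible and decreases $\Psi$ by at least $0.9\,\tilde\alpha\delta^2$.

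In our runs all feasible step sizes are below 1, so imposing $\alpha\le1$ changes nothing.

### 2.2 Kernel functions

A *kernel function* is a $C^2$ function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at both ends. We always assume that it is *exponentially convex*, that is, $t\psi''(t)+\psi'(t)\ge0$.

We work with the *weights* $w=v^2$ and put

$$\phi(w)=\psi(\sqrt w),\qquad g(w)=\sqrt w\,\psi'(\sqrt w)=2w\phi'(w).$$

The function $g$ has the sign of $w-1$. By exponential convexity it is nondecreasing. Consequently

$$\phi(w)\le\phi(w')+\tfrac12|g(w)|\log\frac{w'}{w},\qquad 0<w\le w'\le1.\tag{2}$$

The barrier is of *power type* if $\limsup_{t\downarrow0}\psi'(t/2)/\psi'(t)<\infty$. In that case, multiplying a small $w$ by a constant changes $|g(w)|$ by a bounded factor.

The barrier is of *exponential type* if $t^p\log|\psi'(t)|\to a$ as $t\downarrow0$, for some $a,p>0$. In that case

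$$\log|g(w)|\sim a\,w^{-p/2},\qquad w\downarrow0.\tag{3}$$

Fix $\theta\in(0,1)$ and $\nu>0$. Let $\beta=(1-\theta)^{-1/2}$, let $\varrho>1$ solve $\psi(\varrho)=\nu$, and put $\omega_*=\varrho^2$. Our nondegeneracy condition is

$$\chi:=\frac{\beta\psi'(\varrho)}{\psi'(\beta\varrho)}=\frac{\beta^2g(\omega_*)}{g(\beta^2\omega_*)}\ne1.\tag{4}$$

In Sections 3 and 4 we assume (4) and a barrier of one of the two types.

## 3 Periodic runs

### 3.1 Normalized coordinates

Most coordinates will share a common weight $\omega_k$ at time $k$. A *schedule* consists of $K$-periodic sequences $\omega_k>1$ and $h_k>0$ such that, with $\gamma_k=1-h_kg(\omega_k)$,

$$\omega_{k+1}=\gamma_k\omega_k\quad(0\le k\le K-2),\qquad \omega_0=\beta^2\gamma_{K-1}\omega_{K-1}.\tag{5}$$

We also require $\omega_0=\beta^2\omega_*+o(1)$ and, for all $k$ and $l$,

$$h_k\ge\tfrac78h_l\quad\text{(power type)},\qquad \log(1/h_k)=\Theta(\log K)\quad\text{(exponential type)}.\tag{6}$$

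Since $\gamma_0\cdots\gamma_{K-1}=1-\theta$, we have $\sum_{k=0}^{K-1}h_k=O(1)$. In both cases $h_k=o(1)$.

Step $k$ has size $\alpha_k=h_k\omega_k$ and uses the parameter $\mu_k=(1-\theta)^{1+\lfloor k/K\rfloor}$. We write the iterates as

$$x^k=\mu_k\omega_kX_k,\qquad s^k=S_k.$$

By (5), $\mu_{k+1}\omega_{k+1}=\gamma_k\mu_k\omega_k$ for every $k$. So the last equation in (1) becomes

$$\gamma_kX_{k+1}S_k+X_kS_{k+1}=2X_kS_k-h_k\,g(\omega_kX_kS_k).\tag{7}$$

This is a separate equation for each coordinate. The value of $(X_k,S_k)$ in one coordinate is called its *state*. A state is *ordinary* if both components lie in $[\frac1{10},10]$.

**Lemma 3.1** *Let $X_k,S_k\in\mathbb R^n$ be positive $K$-periodic solutions of (7). Suppose that $S_k$ is not constant and that*

$$X_k^T(S_l-S_0)=0\quad\text{for all }k,l.\tag{8}$$

*Then there is a problem $\min\{c^Tx:Ax=0,\ x\ge0\}$ with $c>0$ for which all $(x^k,s^k)$ are strictly feasible, and step $k$ is a step of size $\alpha_k$ along (1) with $\mu=\mu_k$. The central path of this problem is a half-line.*

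**Proof:** Take $c=S_0$, and let the null space of $A$ be the span of the $X_k$. By (8), each $s^l-c$ lies in the row space of $A$. This gives feasibility and the first two equations of (1). The third equation is (7). Since $b=0$, we have $x(\mu)=\mu x(1)$ and $s(\mu)=s(1)$. □

### 3.2 Resting coordinates

A coordinate *rests* during step $k$ if $S_k=S_{k+1}=1$. Then (7) reads

$$X_{k+1}=\bigl(X_k-h_kg(\omega_kX_k)\bigr)/\gamma_k.$$

The constant state $(1,1)$ is a solution.

**Lemma 3.2** *Let a coordinate start at any time in the state $(1+\zeta,1)$, with $|\zeta|$ small, and rest for $K-4$ steps. Then $X=1+O(|\zeta|)$ throughout. The final value is $1+(\chi+\chi')\zeta$, where $\chi'\to0$ uniformly as $\zeta\to0$ and $K\to\infty$.*

**Proof:** One step has derivative $(1-h_k\omega_kg'(\omega_kX_k))/\gamma_k=1+O(h_k)$. This gives the first claim. Up to an error that vanishes in the stated limit, the logarithm of the product of these derivatives is

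$$-\sum_{k=0}^{K-1}h_k\bigl(\omega_kg'(\omega_k)-g(\omega_k)\bigr).$$

Since $\omega_k-\gamma_k\omega_k=h_k\omega_kg(\omega_k)$, this is a Riemann sum for

$$-\int_{\omega_*}^{\beta^2\omega_*}\Bigl(\frac{g'(\omega)}{g(\omega)}-\frac1\omega\Bigr)d\omega=\log\chi.$$

The mean value theorem completes the proof. □

### 3.3 Passages along the boundary

The next lemma connects two ordinary states in three steps. In its statement and proof, the indices $0,1,2,3$ stand for any four consecutive times.

**Lemma 3.3** *Let $\underline\kappa$ be a sufficiently large constant, and let $\underline\kappa\le\kappa\le\overline\kappa$. Let $(X_0,S_0)$ and $(X_3,S_3)$ be ordinary states with $S_3\le\frac85S_0$. For large $K$ there are positive states $(X_1,S_1)$ and $(X_2,S_2)$ such that all three steps satisfy (7), and*

*(a) $h_1|g(\omega_1X_1S_1)|=\kappa X_1S_1$, $\ X_1=o(1)$, $\ S_1=2S_0+o(1)$;*

*(b) $X_2=\Theta(\kappa X_1)$, $\ X_2=O(S_2)$, $\ S_2=O(1/\kappa)$, $\ h_2|g(\omega_2X_2S_2)|=O(S_2)$;*

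*(c) $X_1=K^{-o(1)}$ if the barrier is of exponential type.*

*These states depend continuously on the end states, on $\kappa$ and on the schedule. The lemma also holds with $X$ and $S$ interchanged.*

**Proof:** The function $\pi\mapsto\kappa\pi+h_1g(\omega_1\pi)$ is strictly increasing and has a zero $\pi\in(0,1/\omega_1)$. Since $h_1=o(1)$, we have $\pi=o(1)$.

Put $X_1=\pi/S_1$. The equation of the first step becomes

$$X_0S_1^2-\bigl(2X_0S_0-h_0g(\omega_0X_0S_0)\bigr)S_1+\gamma_0S_0\pi=0.$$

Its larger root gives (a). The equation of the second step is

$$X_2=\frac{X_1}{\gamma_1}\Bigl(2+\kappa-\frac{S_2}{S_1}\Bigr).$$

For $0<S_2\le S_1$ it gives $X_2=\Theta(\kappa X_1)$, and $X_2S_2=\Theta(\kappa S_2\pi)$ is increasing in $S_2$. The equation of the third step is

$$J(S_2):=\gamma_2X_3S_2+X_2S_3-2X_2S_2+h_2g(\omega_2X_2S_2)=0.\tag{9}$$

Since $g$ is nondecreasing, $J'\ge X_3-o(1)>0$ on $(0,S_1]$. So it suffices to find a change of sign. The zero is then unique and depends continuously on the data.

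*Power type.* At $S_2=1/\kappa$ we have $X_2S_2=\Theta(\pi)$, so the last term of $J$ is $O(\kappa\pi)=o(1)$. Hence $J>0$ there.

At $S_2=\kappa\pi/(40X_3)$ we have $X_2S_2=o(\pi)$. By (6), the last term of $J$ is then at most $-\frac78\kappa\pi$. For $\kappa\ge40$,

$$X_2S_3\le\bigl(\tfrac45+o(1)\bigr)(2+\kappa)\pi\le(0.84+o(1))\kappa\pi.$$

Thus $J\le(0.025+0.84-0.875+o(1))\kappa\pi<0$.

*Exponential type.* By (3), (6) and (a), both $\log|g(\omega_1\pi)|$ and $\pi^{-p/2}$ are $\Theta(\log K)$. This gives (c). For $S_2$ bounded away from zero it also gives

$$\log|g(\omega_2X_2S_2)|=\Theta\bigl((\kappa S_2)^{-p/2}\log K\bigr).$$

So the last term of $J$ tends to $0$ if $\kappa S_2$ is a large enough constant. It tends to $-\infty$ if $\kappa S_2$ is a small enough constant.

In both cases the zero satisfies $S_2=O(1/\kappa)$ and $X_2=O(S_2)$. The last estimate in (b) then follows from (9). Interchanging $X$ and $S$ only moves the factors $\gamma_k=1-o(1)$ to the other term, which affects none of the estimates. □

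We call this a *passage* of *depth* $\kappa$. Its two intermediate states are close to $(0,2S_0)$ and $(0,0)$. In the interchanged version they are close to $(2X_0,0)$ and $(0,0)$.

## 4 The orthogonality conditions

Each nonconstant coordinate will leave rest once per period, for four steps. We first satisfy (8) in the limit $h_k=0$, $\kappa=\infty$, and then perturb.

### 4.1 Limiting excursions

An *excursion* leads from $(X_0,1)$ at relative time 0 to $(X_4,1)$ at relative time 4. We use four families, with a parameter $|u|<1$.

| family | time 1 | time 2 | time 3 |
|---|---|---|---|
| $E(u)$ | $(0,2)$ | $(0,0)$ | $\bigl(\frac{X_4}{1+u},\frac1{1-u}\bigr)$ |
| $E'(u)$ | $(2X_0,0)$ | $(0,0)$ | $\bigl(\frac{X_4}{1+u},\frac1{1-u}\bigr)$ |
| $L(u)$ | $(X_0(1+u),1-u)$ | $(0,2-2u)$ | $(0,0)$ |
| $L'(u)$ | $(X_0(1+u),1-u)$ | $(2X_0(1+u),0)$ | $(0,0)$ |

Table 1: The four families of excursions.

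Each excursion contains the limit of one passage and satisfies (7) with $h_k=0$. In terms of $\xi=X-1$ and $\eta=S-1$, this equation is

$$2\xi_k\eta_k-\xi_{k+1}\eta_k-\xi_k\eta_{k+1}=(\xi_{k+1}-\xi_k)+(\eta_{k+1}-\eta_k).\tag{10}$$

We single out thirteen excursions.

- The eight *controls* are the members of the four families with $u=\pm\frac13$.
- The five *carriers* are two copies of $L(-\frac14)$, two copies of $L'(-\frac14)$, and $E'(\frac45)$.

If the three kinds of carriers are given parameters $u_1,u_2,u_3$, their values of $S$ at times $1,2,3$ add up to

$$4-2u_1-2u_2,\qquad 4-4u_1,\qquad \frac1{1-u_3}.\tag{11}$$

At the chosen parameters each sum equals 5, so the carriers have $\sum\eta_l=0$ at every time. Moreover, the Jacobian of (11) is nonsingular.

For an excursion with $X_0=X_4=1$, put $\Gamma_d=\sum_k\xi_k\eta_{k+d}$.

**Lemma 4.1** *There are an integer $R\ge1$ and a finite list of excursions with $X_0=X_4=1$ over which each $\Gamma_d$ sums to zero. The list consists of $R$ copies of the thirteen excursions above and of further excursions with $u\in\{0,\pm\frac13\}$.*

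**Proof:** We have $\Gamma_d=0$ for $|d|>2$, and summing (10) gives $\Gamma_{-1}=2\Gamma_0-\Gamma_1$. So only $\Gamma=(\Gamma_0,\Gamma_1,\Gamma_2,\Gamma_{-2})$ matters. With $\xi_3=-\frac u{1+u}$ and $\eta_3=\frac u{1-u}$, Table 1 yields

$$\begin{aligned}
\Gamma(E(u))&=(\xi_3\eta_3,\ 1-\eta_3,\ -\eta_3,\ \xi_3),&
\Gamma(L(u))&=(2u-u^2,\ 1+u-2u^2,\ -u,\ u),\\
\Gamma(E'(u))&=(\xi_3\eta_3,\ -1-\eta_3,\ \eta_3,\ -\xi_3),&
\Gamma(L'(u))&=(-2u-u^2,\ -1-3u,\ -u,\ u).
\end{aligned}$$

Consider the nonnegative rational combinations of these vectors with $u\in\{0,\pm\frac13\}$.

- $E(0)$ and $E'(0)$ give $(0,\pm1,0,0)$.
- $L(u)$ and $L'(-u)$ together give $(4u-2u^2,*,0,0)$. For $u=\pm\frac13$ the first entry takes both signs.
- For $E(\pm\frac13)$ and $E'(\pm\frac13)$, the last two entries are $\pm(\frac12,\frac14)$ and $\pm(\frac14,\frac12)$.

Hence these combinations fill $\mathbb Q^4$. Represent the negative of the total of the thirteen excursions in this way, and let $R$ be a common denominator. □

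Fix such a list. Its length $M$ is an absolute constant.

### 4.2 Linearization

Start one copy of the whole list at every time $j\in\mathbb Z$. We perturb the copy started at $j$ by a vector $z_j\in\mathbb R^{12}$. Eleven entries of $z_j$ are added to the values $u$ of the eight controls and of the three kinds of carriers. The last entry, $\zeta_j$, gives all carriers the end values

$$X_4=1+\zeta_j,\qquad X_0=1+\chi\zeta_j.\tag{12}$$

All other excursions keep $X_0=X_4=1$.

The *window* of an excursion started at $j$ is $\{j+1,j+2,j+3\}$. For $z=(z_j)$, let $\Phi^0(z)$ be the array of the following quantities.

- $H_{jl}$ is the sum of $\eta_l$ over the carriers started at $j$, for $l$ in their window.
- $B_l$ is the sum of $\eta_l$ over all excursions whose window contains $l$, minus the value of this sum at $z=0$. The subtracted value does not depend on $l$.
- $G_{kl}$, for $|k-l|\le2$, is the sum of $\xi_k\eta_l$ over all excursions whose window contains both $k$ and $l$.

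Each entry is a smooth function of finitely many parameters, and $\Phi^0$ commutes with time shifts. Lemma 4.1 and (11) give $\Phi^0(0)=0$. Let $D$ be the derivative of $\Phi^0$ at $0$.

**Lemma 4.2** *$D$ has a right inverse $\mathcal R$ that commutes with time shifts and is bounded in the maximum norm.*

**Proof:** Let $\mathcal V$ be the image under $D$ of the finitely supported vectors. Write $[l]$ and $[k,l]$ for the unit arrays belonging to $B_l$ and $G_{kl}$. We show that $\mathcal V$ contains every unit array.

For $E(u)$ we have $\xi_3\eta_3=-\frac12(\xi_3+\eta_3)$. So its contribution to $\Phi^0$ is an affine function of $(\xi_3,\eta_3)$. The derivatives of $(\xi_3,\eta_3)$ at $u=\frac13$ and $u=-\frac13$ are linearly independent. Hence $\mathcal V$ contains the coefficients of $\xi_3$ and $\eta_3$, which are

$$[k,k-2]-[k,k-1]-\tfrac12[k,k]\qquad\text{and}\qquad [k]-[k-2,k]-[k-1,k]-\tfrac12[k,k].$$

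The controls $E'(\pm\frac13)$ give the same arrays with the signs of $[k,k-2]$ and $[k-2,k]$ reversed.

The contributions of $L(u)$ and $L'(u)$ are affine in $(u,u^2)$. By the same argument, the coefficients of $u^2$ show that $\mathcal V$ contains

$$[k,k]+2[k,k+1]\qquad\text{and}\qquad[k,k]+2[k+1,k].$$

All this holds for every $k$. Modulo $\mathcal V$ we obtain, in turn,

$$[k,k\pm2]\equiv0,\qquad[k,k]\equiv[0,0],\qquad[k,k\pm1]\equiv-\tfrac12[0,0],\qquad[k]\equiv0.$$

So a finitely supported array with $H=0$ is congruent to $\frac12N\,[0,0]$, where

$$N=\sum_k(2G_{kk}-G_{k+1,k}-G_{k,k+1}).$$

Now vary $\zeta_0$ alone. This leaves $H=0$. Sum (10) over $k=0,\dots,3$ and over the carriers started at time 0. The terms $\xi_0\eta_1$ and $\xi_4\eta_3$ drop out, because the carriers share $\xi_0$ and $\xi_4$ and have $\sum\eta_l=0$. We find

$$N=5R(X_4-X_0)=5R(1-\chi)\zeta_0.$$

By (4), it follows that $[0,0]\in\mathcal V$. Thus $\mathcal V$ contains all finitely supported arrays with $H=0$. Since the Jacobian of (11) is nonsingular, it also contains the unit arrays of $H$.

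Up to shifts there are nine unit arrays. Choose a finitely supported preimage of each, and extend by shifts and linearity. □

### 4.3 Exact excursions

Fix a schedule and $K$-periodic depths $\kappa_k\in[\underline\kappa,\overline\kappa]$. Let $Z$ be the cube of $K$-periodic vectors $z$ with $\|z\|_\infty\le r_0$, where $r_0$ is a small constant. For $z\in Z$, each $j\in\{0,\dots,K-1\}$ and each member of the list, we define one $K$-periodic solution of (7).

1. From time $j+4$ to time $j+K$ the coordinate rests. It starts this stretch at $(1+\zeta_j,1)$ if it is a carrier, and at $(1,1)$ otherwise. By periodicity, this also defines its state at time $j$.
2. For $L(u)$ and $L'(u)$, put $S_{j+1}=1-u$ and solve the equation of step $j$ for $X_{j+1}$.
3. For $E(u)$ and $E'(u)$, put $S_{j+3}=1/(1-u)$ and solve the equation of step $j+3$ for $X_{j+3}$, near its value in Table 1. The implicit function theorem applies because $1-2S_{j+3}\ne0$.
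4. Fill the two remaining times by Lemma 3.3, using the interchanged version for $E'$ and $L'$. A passage whose first step is step $k$ has depth $\kappa_k$.

At the parameter values of the list, all end states of passages are ordinary. The ratio that Lemma 3.3 requires to be at most $\frac85$ is at most $\frac32$. So the lemma applies for small $r_0$ and large $K$.

This gives $MK$ coordinates. For $n\ge MK$ we add $n-MK$ coordinates with the constant state $(1,1)$. During each step, all but $4M$ coordinates rest, and the weights of the resting ones lie in a fixed compact subset of $(1,\infty)$. At each time, exactly $M$ coordinates are in the first intermediate state of a passage, and $M$ are in the second.

Let $\Phi(z)$ be the array $(H,B,G)$ formed from these exact excursions, with the same constant subtracted in $B_l$ as before.

**Lemma 4.3** *There is a constant $r_0>0$ such that, for sufficiently large $\underline\kappa$ and large $K$, the continuous map*

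$$z\mapsto\mathcal R\bigl(Dz-\Phi(z)\bigr)\tag{13}$$

*sends $Z$ into $Z$, for every schedule and all depths. At a fixed point, (8) holds.*

**Proof:** By Lemmas 3.2 and 3.3, the exact states differ from those given by Table 1 and (12) by $O(|\chi'|r_0+1/\underline\kappa)+o(1)$. Therefore

$$\|\Phi(z)-Dz\|_\infty=O\bigl(r_0^2+\sup|\chi'|\,r_0+1/\underline\kappa\bigr)+o(1).$$

This is at most $r_0/\|\mathcal R\|$ if we first take $r_0$ small, and then $\underline\kappa$ and $K$ large.

At a fixed point, applying $D$ gives $\Phi(z)=0$. Write

$$X_k^TS_l=\sum_iX_{k,i}+\sum_i\eta_{l,i}+\sum_i\xi_{k,i}\eta_{l,i}.$$

The second sum does not depend on $l$, because $B=0$.

It remains to show that the third sum vanishes. Only coordinates whose window contains $l$ modulo $K$ contribute to it. Consider those started at some $j$, and suppose that their window does not contain $k$ modulo $K$. Then the noncarriers have $\xi_k=0$. The carriers share one value of $\xi_k$, so they contribute a multiple of an entry of $H$, which is zero. The remaining terms, if any, add up to an entry of $G$, which is also zero. □

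## 5 Iteration bounds

A step of size $\lambda\alpha_k$ from the iterate at time $k$ gives a coordinate the weight $w(\lambda)=\omega_kX(\lambda)S(\lambda)$, where

$$X(\lambda)=X_k+\lambda(\gamma_kX_{k+1}-X_k),\qquad S(\lambda)=S_k+\lambda(S_{k+1}-S_k).$$

Some passage begins at every step. By Lemma 3.3(a), the strictly feasible values $\lambda\ge0$ therefore form an interval $[0,\lambda_{\max})$ with

$$1<\lambda_{\max}=1+o(1).\tag{14}$$

We must arrange that the line search selects $\lambda=1$, and that $\mu$ is updated at the right times.

### 5.1 Exact line search

**Theorem 5.1** *Let $\psi$ be an exponentially convex kernel function with a barrier of power or exponential type. Let $\theta\in(0,1)$ and $\nu>0$ satisfy (4). For every sufficiently large $n$ there are a problem*

$$\min\{c^Tx: Ax=0,\ x\ge0\},\qquad c>0,$$

*in $n$ variables, with real data, and a strictly feasible starting point with $\Psi(v)\le\tau:=\nu n$, such that the algorithm with exact line search takes $K=\Theta(\sqrt n)$ inner iterations in every outer iteration. In particular, on this one problem it takes $\Omega(\sqrt n\log\frac n\varepsilon)$ inner iterations for every $\varepsilon\in(0,n)$.*

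**Proof:** Put $K=\lfloor\sqrt{n/\Lambda}\rfloor$. The constants are chosen in the order $r_0,\underline\kappa,\Lambda,\overline\kappa$.

*Step 1: the schedule.* Put

$$T=\int_{\omega_*}^{\beta^2\omega_*}\frac{d\omega}{\omega g(\omega)},\qquad \omega^-=\omega_*\Bigl(1-\frac{Tg(\omega_*)}{2K}\Bigr),\qquad\omega_0=\beta^2\omega^-.$$

For power type let $\sigma=0$. For exponential type let $\sigma$ be a parameter in $[0,\bar\sigma]$, where $\bar\sigma=1-\frac12\beta^{-p}$. For $0\le k<K$ put $\ell_k=\max\{1,2^{-k}K^\sigma\}$ and

$$h_k=\frac{\hat T\ell_k}{K}\quad(k\text{ even}),\qquad h_k=\frac{\hat T}{\ell_kK}\quad(k\text{ odd}).$$

For $\hat T\in[T/2,2T]$ we have $h_k=o(1)$ and $\sum h_k=\hat T+o(1)$.

Recursion (5) is Euler's method for $\dot\omega=-\omega g(\omega)$. Its end value $\gamma_{K-1}\omega_{K-1}$ is strictly decreasing in $\hat T$. So there is a unique $\hat T=T+o(1)$, continuous in $\sigma$, for which the end value is $\omega^-$. This defines a schedule satisfying (6). It also satisfies

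$$nh_kh_{k+1}=\Theta(\Lambda),\tag{15}$$

except possibly for $k=K-1$ in the exponential case. We call that step *exceptional*.

Both $h_{K-2}$ and $h_{K-1}$ equal $\hat T/K$. Since $\omega_{K-1}=\omega^-/\gamma_{K-1}$, we get

$$\phi(\omega_{K-1})=\nu+\Theta(1/K),\qquad\phi(\omega^-)=\nu-\Theta(1/K).\tag{16}$$

*Step 2: the slope at $\lambda=1$.* Use the coordinates of Section 4.3. For step $k$ put $f_i(\lambda)=\phi(w_i(\lambda))$, $f=\sum_if_i$ and $w^+=w(1)$. Then

$$F_k:=2f'(1)=\sum_ig(w_i^+)\Bigl(2-\frac{X_{k,i}}{\gamma_kX_{k+1,i}}-\frac{S_{k,i}}{S_{k+1,i}}\Bigr).$$

The resting coordinates contribute $-\Theta(nh_k)$. The other coordinates that arrive at an ordinary state contribute $O(1)$. In the notation of Lemma 3.3, a coordinate that arrives at the first or the second state of a passage contributes the positive amount

$$\Theta\Bigl(\frac{|g(w^+)|}{X_1S_1}\Bigr)\qquad\text{or}\qquad\Theta\Bigl(\frac{|g(w^+)|}{S_2}\Bigr),\tag{17}$$

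respectively. For the interchanged version, $S_2$ is replaced by $X_2$.

For $k\ne K-1$ we have $w^+=\omega_{k+1}X_{k+1}S_{k+1}$. By Lemma 3.3, the amounts in (17) are then $\Theta(\kappa_k/h_{k+1})$ and $O(1/h_{k+1})$. For $k=K-1$ the weight $w^+$ is smaller by the factor $\beta^{-2}$. For power type this changes only the constants. So by (15), every nonexceptional step has

$$h_{k+1}F_k=-\Theta(\Lambda)+\Theta(\kappa_k).$$

Take $\Lambda$ large compared with $\underline\kappa$, and $\overline\kappa$ large compared with $\Lambda$. Then $F_k<0$ when $\kappa_k=\underline\kappa$, and $F_k>0$ when $\kappa_k=\overline\kappa$, whatever the other parameters are.

For the exceptional step we fix $\kappa_{K-1}=\underline\kappa$ and vary $\sigma$ instead. By (3), multiplying a small weight by $\beta^{-2}$ raises $|g|$ to the power $\beta^p+o(1)$. By Lemma 3.3, the denominators in (17) are $K^{-o(1)}$. Hence the amounts in (17) add up to

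$$h_0^{-\beta^p}K^{o(1)}=K^{(1-\sigma)\beta^p+o(1)}.$$

The resting coordinates contribute $-\Theta(\Lambda K)$. Since $\beta^p>1$ and $(1-\bar\sigma)\beta^p=\frac12$, we get $F_{K-1}>0$ at $\sigma=0$ and $F_{K-1}<0$ at $\sigma=\bar\sigma$.

*Step 3: a fixed point.* Define a continuous map of the box of all parameters into itself as follows.

- Map $z$ by (13).
- For each nonexceptional step, map $\kappa_k$ to the projection of $\kappa_k-F_k$ onto $[\underline\kappa,\overline\kappa]$.
- In the exponential case, map $\sigma$ to the projection of $\sigma+F_{K-1}$ onto $[0,\bar\sigma]$.

Brouwer's theorem gives a fixed point. There, the signs found in Step 2 force $F_k=0$ for all $k$. Lemmas 4.3 and 3.1 provide the LO problem.

*Step 4: $\lambda=1$ is the unique global minimizer.* The function $f$ need not be convex. We show that $f''>0$ at each of its critical points in $[0,\lambda_{\max})$. It then has only one critical point, namely $\lambda=1$, and this is its global minimizer.

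For each coordinate,

$$2f_i'=g(w)\Bigl(\frac{X'}X+\frac{S'}S\Bigr),\qquad 2f_i''=wg'(w)\Bigl(\frac{X'}X+\frac{S'}S\Bigr)^2-g(w)\Bigl(\frac{X'^2}{X^2}+\frac{S'^2}{S^2}\Bigr).$$

Thus $f_i''\ge0$ where $w\le1$. The functions $X$ and $S$ are bounded. Where $w\ge1$ they are therefore also bounded away from zero, so $f_i'$ and $f_i''$ are bounded there. Hence $f_i''\ge-O(1)$ everywhere.

Put $P=nh_k$, which tends to infinity. On the whole interval, the resting coordinates contribute $-\Theta(P)$ to $f'$ and $O(nh_k^2)=o(P)$ to $f''$. So at a critical point, one of the other $4M$ coordinates has $f_i'=\Omega(P)$.

This coordinate has $w<1$. Its step cannot join two ordinary states, since $f_i'$ would then be bounded. So the step belongs to a passage, and it changes $X$ or $S$ by a factor greater than 3. It follows that

$$d:=\max\{|X'/X|,|S'/S|\}\ge\tfrac14$$

at the critical point. Indeed, otherwise the values of $X$ and $S$ at $\lambda=0$ and $\lambda=1$ would lie between $\frac12$ and $\frac32$ times their values at the critical point. Therefore

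$$f_i''\ge\tfrac12|g(w)|d^2\ge\tfrac18f_i'=\Omega(P),$$

and $f''\ge\Omega(P)-o(P)>0$.

*Step 5: the updates.* By (16), at each of the times $0,\dots,K-1$ we have

$$\Psi\ge(n-MK)\,\phi(\omega_{K-1})=\tau+\Theta(n/K)-O(K).$$

Since $n/K\ge\Lambda K$, this exceeds $\tau$ for large $\Lambda$.

It remains to bound $\Psi$ at time $K$, before $\mu$ is updated. Because $F_{K-2}=F_{K-1}=0$, each amount (17) in these two steps is $O(n/K)$.

A first passage state reached in either step thus has $|g(w^+)|=O(w^+n/K)$. Since $w^+=o(1)$, inequality (2) with $w'=1$ gives $\phi(w^+)=o(n/K)$.

A second passage state reached in the last step has $|g(w^+)|=O(S_2n/K)$. Let $w'$ be the weight of the same coordinate one step earlier. We have just shown that $\phi(w')=o(n/K)$, and Lemma 3.3(b) gives $w'/w^+=O(1/S_2)$. Apply (2) if $w^+\le w'$, and use $\phi(w^+)\le\phi(w')$ otherwise. In both cases

$$\phi(w^+)\le\Bigl(o(1)+O\bigl(S_2\log\tfrac1{S_2}\bigr)\Bigr)\frac nK,\qquad\text{where } S_2=O(1/\underline\kappa).$$

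The other nonconstant coordinates contribute $O(K)$ in total. By (16),

$$\Psi\le\tau-\Bigl(\Theta(1)-O\bigl(\tfrac1\Lambda\bigr)-O\bigl(\tfrac{\log\underline\kappa}{\underline\kappa}\bigr)-o(1)\Bigr)\frac nK<\tau$$

for large $\underline\kappa$ and $\Lambda$.

By periodicity, this is also the value of $\Psi$ at $(x^0,s^0)$ for $\mu=1$. Started there, the algorithm generates our sequence and updates $\mu$ after every $K$ steps. Finally, the number of outer iterations is at least $\log(n/\varepsilon)/\log\beta^2$. □

### 5.2 Backtracking

Exact line search has to balance the slope $nh$ of the resting coordinates against the slope $1/h$ of the blocking ones. This is why $K$ is of order $\sqrt n$ above. Backtracking needs no such balance.

**Theorem 5.2** *Let $\psi(t)=\frac{t^2-1}2-\log t$ and $\theta\in(0,1)$. For every sufficiently large $n$ there are a threshold $\tau\in[n/2,2n]$, a problem of the form in Theorem 5.1, and a strictly feasible starting point with $\Psi(v)\le\tau$, such that the algorithm with backtracking takes $\Theta(n)$ inner iterations in every outer iteration.*

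**Proof:** Take $\nu=1$. Here $g(w)=w-1$, so $\chi<1$. Put $h=\Lambda/n$.

We first choose the step sizes. Start at $\omega=\beta^2\omega_*$ and repeat $\omega\mapsto\omega-\alpha(\omega-1)$, where $\alpha$ is the power of $0.9$ in $(0.9h\omega,h\omega]$. Stop as soon as $\omega\le\omega_*$. This defines $K=\Theta(n/\Lambda)$ and $\alpha_0,\dots,\alpha_{K-1}$.

With these step sizes fixed, consider the affine map

$$\omega\mapsto\beta^2\Bigl(1+(\omega-1)\prod_k(1-\alpha_k)\Bigr).$$

It has slope $\chi+O(h)$ and moves $\beta^2\omega_*$ by $O(h)$. So it has a fixed point $\omega_0=\beta^2\omega_*+O(h)$. The weights $\omega_k$ generated from $\omega_0$, together with $h_k=\alpha_k/\omega_k$, form a schedule, since $0.9-o(1)\le h_k/h\le1+o(1)$.

Take $\Lambda$ so large that $MK\le n/2$, and give all passages the depth $\underline\kappa$. Lemma 4.3, Brouwer's theorem and Lemma 3.1 provide the problem and the iterates. From here on, constants may depend on $\underline\kappa$, but not on $\Lambda$.

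We estimate the change of $\Psi$ in one step. Since $|g(w)|\to1$ as $w\downarrow0$, Lemma 3.3 gives $X_1=\Theta(h)$, $X_2=\Theta(h)$ and $S_2=\Omega(h)$. Equation (9) gives $S_2=O(h)$. So the values of $\phi$ at the first and second states of a passage are

$$\tfrac12\log\tfrac1h+O(1)\qquad\text{and}\qquad\log\tfrac1h+O(1).$$

There are $M$ states of each kind both before and after the step. Hence the nonresting coordinates change $\Psi$ by $O(1)$ in total. The resting coordinates decrease it by $\Theta(nh)=\Theta(\Lambda)$. So for large $\Lambda$, every step decreases $\Psi$ by at least 1.

For this kernel function, $1/\rho(2\delta)=2\delta+\sqrt{1+4\delta^2}\ge4\delta$, which gives $\tilde\alpha\delta^2\le\frac1{16}$. Thus $\alpha_k$ passes the test. By (14), all larger powers of $0.9$ are infeasible. Hence backtracking selects $\alpha_k$.

Let $\tau$ be the value of $\Psi$ at time $K$, before the update. Then $\tau=n+O(K)+O(\log n)$, which lies in $[n/2,2n]$ for large $\Lambda$. Since every step decreases $\Psi$, we have $\Psi>\tau$ at the times $0,\dots,K-1$. The conclusion follows by periodicity, as before. □

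## 6 Application to the seven kernel functions

Table 2 lists the kernel functions of [2], with $q>1$ fixed. All of them are exponentially convex.

The first six satisfy $t\psi''(t)-\psi'(t)>0$ for $t>1$, which is condition (14-b) of [2]. So $\psi'(t)/t$ is strictly increasing, and $\chi<1$ for all $\theta$ and $\nu$.

Every eligible kernel function satisfies condition (14-e) of [2], which says that $\psi'(t)/\psi'(\beta t)$ is strictly increasing for $t>1$. For the seventh function and a given $\theta$, condition (4) therefore fails for at most one value of $\nu$.

| $i$ | $\psi_i(t)$ | type | lower bound | upper bound [2] |
|---|---|---|---|---|
| 1 | $\frac{t^2-1}2-\log t$ | power | $\Omega(\sqrt n)$; $\Omega(n)$ with backtracking | $O(n)$ |
| 2 | $\frac12\left(t-\frac1t\right)^2$ | power | $\Omega(\sqrt n)$ | $O(n^{2/3})$ |
| 3 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}$ | power | $\Omega(\sqrt n)$ | $O(n^{\frac{q+1}{2q}})$ |
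| 4 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q(q-1)}-\frac{q-1}q(t-1)$ | power | $\Omega(\sqrt n)$ | $O(n^{\frac{q+1}{2q}})$ |
| 5 | $\frac{t^2-1}2+e^{1/t-1}-1$ | exponential | $\Omega(\sqrt n)$ | $O(\sqrt n\log^2n)$ |
| 6 | $\frac{t^2-1}2-\int_1^te^{1/\xi-1}d\xi$ | exponential | $\Omega(\sqrt n)$ | $O(\sqrt n\log^2n)$ |
| 7 | $t-1+\frac{t^{1-q}-1}{q-1}$ | power | $\Omega(\sqrt n)$ if (4) holds | $O(n)$ |

Table 2: Inner iterations per outer iteration, for exact line search unless stated otherwise.

Consider bounds for exact line search that hold from every point of the neighborhood. Under the hypotheses of Theorem 5.1, no such bound has the form $o(\sqrt n)\log\frac n\varepsilon$. This remains true if one adds a term that depends arbitrarily on the problem and the starting point, because such a term is negligible as $\varepsilon\to0$. Nor can the factor $\sqrt n$ be replaced by a function of the curvature of the central path, since our path is straight.

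## 7 Concluding Remarks

On the problems constructed here, an exactly central start is harmless. The direction then points along the central path, and exact line search recenters in one step. The slow runs come from a deviation from the path that the method keeps reproducing. In Theorem 5.1 this deviation involves only $O(\sqrt n)$ of the $n$ products $x_is_i$. Note also that the dual slacks of these runs are periodic and nonconstant, so the iterates do not converge.

Several questions remain open.

- Can a persistently slow run be reached from an exactly central start, on a problem with a curved central path?
- Can it occur for an open set of starting points, or for rational data? We make no claim about the stability of our runs.
- Does Theorem 5.1 extend to kernel functions that depend on $n$, such as $\psi_3$ with $q=\frac12\log n$?
- For the logarithmic kernel function with exact line search, where between $\sqrt n$ and $n$ is the largest cost per update that one problem can sustain?
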